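# How Much Fuel Can Information Save in First-come, First-served Port Queues? A Sharp Square-root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far information alone can reduce "Sail Fast, Then Wait" at a single-server, first-come, first-served port with constant service time $\gamma$. Each vessel chooses its speed once, without a hard upper limit, and trades berthing time against a fuel cost proportional to speed to a power $\beta>1$. Savings are measured against the speed it would choose for an empty port. Let $\tau$ be the harmonic mean voyage time at that speed, and let $\Delta=\sqrt{2\gamma\tau/(\beta+1)}$. Under a moment condition on departures that allows arbitrarily long queues, no equilibrium of any information structure has a mean relative fuel saving above $(\pi/4+o(1))\beta\Delta/\tau$ as $\gamma\to0$. We then consider identical vessels with independent uniform departures at full load, taking the long-horizon limit first. The coefficient of $\beta\Delta/\tau$ is $0$ without sharing, $2/3$ under complete information, and $\pi/4$ under explicit private recommendations, in every equilibrium. The bound is therefore sharp. For this traffic, transparency delivers $8/(3\pi)\approx85\%$ of what information can achieve.

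## 1 Introduction

In late 2021, with container ships crowding the anchorages of Los Angeles and Long Beach, the queue was reorganised so that a ship received its place on leaving its previous port [1]. Many other ports still serve vessels in order of physical arrival. Under this first-come, first-served (FCFS) rule, a vessel that slows down lets others pass. Vessels therefore keep their speed and then lie at anchor, a practice called "Sail Fast, Then Wait" (SFTW).

Sharing data is easier than changing a priority rule, so it matters how much data can do. Kitadai et al. [2] gave this question a game-theoretic form. Their vessels care only about service time. SFTW is the unique symmetric equilibrium when earliest feasible arrival times are private, whereas complete information permits some slowing. At Port Hedland they estimate the resulting slack at 1.54 hours per voyage, against a mean wait of 100.73 hours.

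Their analysis compares two information structures, and their vessels gain nothing by saving fuel. A vessel that pays for fuel may willingly give up places in the queue, and a platform may disclose information selectively. Can these two effects turn a long wait into slow steaming? Is transparency the best policy?

We answer both questions when service intervals are short relative to voyages. We keep the queue of [2] and replace its hard speed limit by a power-law fuel cost. The answers involve one time scale, $\Delta$, which is proportional to the geometric mean of the service interval and the voyage time. There are three contributions.

1. **A ceiling for all information policies.** Under a moment condition on departures, the mean relative fuel saving is at most that of a uniform delay of $(\pi/4)\Delta$, to leading order. The saving is measured against the speed chosen for an empty port. The bound covers heterogeneous vessels and all mixed equilibria, and it does not grow with the queue (Theorem 4.3).
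2. **The value of transparency.** For identical vessels departing at random at full load over a long horizon, every complete-information equilibrium is worth a delay of $(2/3)\Delta$, to leading order. Without sharing, the saving vanishes (Theorem 4.6(a),(b)).
3. **An asymptotically optimal policy.** For the same traffic, private recommendations attain the ceiling in every equilibrium (Theorem 4.6(c)).

Section 2 reviews earlier work and Section 3 sets out the model. Section 4 gives the results, Section 5 discusses their scope, and Section 6 concludes. Longer proofs are in the appendices.

## 2 Literature Review

The study of strategic arrival times goes back to Vickrey [3] and Glazer and Hassin [4], and is surveyed in [5]. Arnott, de Palma and Lindsey [6] showed that informing road users need not reduce their costs.

Information design optimises over all information structures [7]. Heydaribeni and Savla [8] apply it to a continuum of customers facing an uncertain opening time. Hirsch and Tang [9] study public announcements in a queue for a scarce good. In our model the uncertainty concerns competitors, and the positive saving arises because a single vessel has a non-negligible workload.

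The closest work is [2]. There a vessel's slack cannot exceed the gap to the next vessel's earliest arrival, so its average at a busy port is at most of the order of the service interval. With fuel costs we find a square-root scale. A related square root appears in Bulow and Levin's model of wage competition [10], where each firm randomises against a local pool of rivals.

Our proofs borrow three ideas. Bounding pair counts with a positive-definite kernel is classical, and our sine kernel belongs to the family used by Montgomery and Taylor for zeros of the zeta function [11]. Lemma 4.4 uses the pairwise constant-sum structure of rank competition [12] in the manner of Minty [13]. Lemma 4.5 starts from a randomly perturbed lattice, a standard point pattern with suppressed density fluctuations in the sense of [14]. We know of no earlier determination of the best fuel saving over all information structures in an FCFS arrival game.

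## 3 Model

Vessels $i=1,\dots,n$ sail to one port. Vessel $i$ departs at time $d_i$, chooses a sailing time $T_i\in(0,\bar T]$, and arrives at $s_i=d_i+T_i$. The port starts empty and serves one vessel at a time, taking time $\gamma$ for each. Service is FCFS, ties are broken uniformly at random, and the port never idles while a vessel waits. Write $B_i$ for the start of $i$'s service, and $j\prec i$ if $j$ is served before $i$.

In units of its own value of time, vessel $i$ pays
$$B_i-d_i+F_i(T_i),\qquad F_i(T)=\frac{\tau_i}{\beta}\Big(\frac{\tau_i}{T}\Big)^{\beta},\qquad \beta>1 .$$
The cubic law for daily fuel consumption corresponds to $\beta=2$. The *economic sailing time* $\tau_i$ minimises $T+F_i(T)$, so it is the choice for an empty port. We assume $0<\tau_{\min}\le\tau_i\le\tau_{\max}<\bar T$. In this model, SFTW means choosing $\tau_i$ although the port is congested. Relative speed and marginal fuel cost are
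$$v_i=\tau_i/T_i,\qquad c_i=-F_i'(T_i)=v_i^{\beta+1}.$$

The types $(d_i,\tau_i)$ have a common prior, which may be correlated. An *information structure* specifies a joint distribution of messages given all types. Each vessel observes its own type and message and may randomise privately. *Equilibrium* means Bayesian Nash equilibrium. Let $\mathcal F_i$ denote vessel $i$'s information, including its randomisation.

Write $\bar{\mathbb E}X_i=n^{-1}\sum_i\mathbb EX_i$. The mean relative fuel saving and the mean squared deviation from economic speed are
$$\mathcal S=\bar{\mathbb E}\big[1-v_i^\beta\big],\qquad \mathcal V=\bar{\mathbb E}\big[(1-\min\{v_i,1/v_i\})^2\big].$$
Put
$$\tau=\frac1{\bar{\mathbb E}[1/\tau_i]},\qquad \kappa=\frac{\beta+1}{\tau},\qquad \Delta=\sqrt{2\gamma/\kappa}.$$
If every vessel takes a small extra time $x$, then $\mathcal S=\beta x/\tau+O(x^2)$.

Let $\Lambda_i=\gamma\,\#\{j:|d_j-d_i|\le2\bar T\}$ be the workload departing near vessel $i$. Our condition on traffic is that, for a fixed constant $\Lambda^*$,
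$$\bar{\mathbb E}\exp(\Lambda_i/\bar T)\le\Lambda^*. \tag{A}$$
This excludes extreme bunching of departures. It allows sustained overload and any queue length. Constants $C$ may depend on $\beta,\tau_{\min},\tau_{\max},\bar T,\Lambda^*$ and on their subscripts, but on nothing else.

## 4 Equilibrium Analysis

### 4.1 General Traffic and Information

Let $B(s)$ be $s$ plus the unfinished work at time $s$, including arrivals at $s$. This function jumps by $\gamma$ at each arrival, rises at unit rate while the port is idle, and is otherwise constant. For $u>0$ define
$$A_i^-(u)=B_i-B(s_i-u),\qquad A_i^+(u)=B(s_i+u)-B_i-\gamma .$$
These count other vessels' work, plus idle time, within distance $u$ ahead of and behind vessel $i$.

**Lemma 4.1.** *In every equilibrium, for each $u>0$, almost surely*
$$\mathbb E[A_i^-(u)\mid\mathcal F_i]\le F_i(T_i-u)-F_i(T_i)\quad\text{if }T_i>u,$$
$$\mathbb E[A_i^+(u)\mid\mathcal F_i]\ge F_i(T_i)-F_i(T_i+u)-\gamma\quad\text{if }T_i+u\le\bar T .$$
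*Under (A), $\bar{\mathbb E}v_i^p\le C_p$ for every $p\ge1$.*

*Proof.* Removing a vessel never increases unfinished work. Hence a vessel that deviates to arrival time $s$ starts service by $B(s)$, computed for the original profile. Taking $s=s_i\mp u$ gives the two inequalities.

If $T_i<\tau_i$, deviating to $\tau_i$ postpones service by at most $\bar T+\Lambda_i$. Thus $v_i^\beta\le C(1+\mathbb E[\Lambda_i\mid\mathcal F_i])$. Jensen's inequality and (A) bound the moments. ∎

A vessel accepts a slow voyage only if it expects thin traffic just ahead. The next lemma limits how thin that traffic can be on average. For $L>0$ let
$$f(u)=\frac{\pi}{2L}\sin\frac{\pi u}{L}\,\mathbf 1_{[0,L]}(u),\qquad G(u)=\int f(x)f(x+u)\,dx .$$
The function $G$ is even and vanishes outside $[-L,L]$. On $[0,L]$ it equals $\frac{\pi^2}{8L}\big[(1-\frac uL)\cos\frac{\pi u}L+\frac1\pi\sin\frac{\pi u}L\big]$, which is decreasing. Moreover,
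$$G(0)=\frac{\pi^2}{8L},\qquad\int_0^LG=\frac12,\qquad\int_0^LuG(u)\,du=\frac L8. \tag{1}$$
Set $D_i^\pm=\int_0^LA_i^\pm(u)\,(-G'(u))\,du$.

**Lemma 4.2.** *Let $h>L$, $\alpha\ge1$ and $0\le a_i\le\alpha$, and put*
$$Y_i=\Big(1-\frac{L+\alpha(A_i^-(h)+\gamma)}{h}\Big)_+ .$$
*For every arrival profile and every resolution of ties,*
$$\sum_i\big(2a_i-1+Y_i^2\big)\le\sum_i\Big[(\alpha^2+a_i^2)D_i^--(\alpha^2-a_i^2)D_i^++\gamma G(0)a_i^2\Big].$$

The proof is in Appendix A. Combining the two lemmas, with $a_i$ chosen according to vessel $i$'s speed, gives the ceiling.

**Theorem 4.3.** *There are $\gamma_0,C>0$, depending only on $\beta,\tau_{\min},\tau_{\max},\bar T,\Lambda^*$, with the following property. For every $\gamma\le\gamma_0$, every $n$, every prior satisfying (A), every information structure and every equilibrium,*
$$\mathcal S+\frac{\beta-1}{4(\beta+1)}\,\mathcal V\le\Big(\frac\pi4+C\gamma^{1/9}\Big)\frac{\beta\Delta}{\tau}.$$

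The proof is in Appendix B. The second term has a further consequence. Suppose a policy moves a fixed share of vessels a fixed percentage away from economic speed. Then $\mathcal S<0$ for small $\gamma$, because other vessels speed up enough to outweigh any slowing.

### 4.2 Random Traffic

By *random traffic* we mean that all $\tau_i$ equal $\tau$ and the $d_i$ are independent and uniform on $[0,n\gamma]$. The port is then at full load. The binomial moment generating function gives (A) with $\Lambda^*=e^8$ when $\gamma\le\bar T$. We write $F$ for the common fuel cost.

We study all equilibria at once by comparing them with a convenient strategy profile. For an arrival profile $\mathbf s$, let
$$R_i(s;\mathbf s)=\gamma\sum_{j\ne i}\big(\mathbf 1\{s_j<s\}+\tfrac12\mathbf 1\{s_j=s\}\big).$$
A *test profile* $(\hat T_i)$ is any strategy profile with finite expected fuel cost, played with fresh private randomisation. With $\hat{\mathbf s}$ denoting its arrivals, define
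$$\hat C_i(T)=F(T)+\mathbb E\big[R_i(d_i+T;\hat{\mathbf s})\mid i\text{'s type and message}\big].$$

**Lemma 4.4.** *Fix $\gamma$ and assume random traffic. There is a sequence $\varepsilon_n\to0$ such that, for every information structure, equilibrium $(T_i)$ and test profile,*
$$\bar{\mathbb E}\big[\hat C_i(T_i)-\hat C_i(\hat T_i)\big]\le\varepsilon_n .$$

The proof is in Appendix C. The last ingredient is an arrival pattern in which each vessel sees unusually thin traffic nearby.

**Lemma 4.5.** *For each $\eta\in(0,1/100)$ there is a bounded, continuous, even function $k$ on $\mathbb R$ with*
$$\frac{\pi^2}4(1-4\eta)\le k(0)\le\frac{\pi^2}4,\qquad \int_0^uk-k(0)u\le\frac{\pi^2}4u^2\quad(u\in\mathbb R), \tag{2}$$
*and with the following property. For every even $H\ge2$ and every $M\ge1$, there is an exchangeable, rotation-invariant joint density for $M$ points on a circle of length $H$ such that, given one point, the others have intensity $M/H-k_M(u)$ at offset $u$. For fixed $H$, the $k_M$ are uniformly bounded and converge uniformly to an $H$-periodic function that equals $k$ on $|u|\le H-1$.*

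The proof is in Appendix D.

**Theorem 4.6.** *Assume random traffic, and fix $\beta,\tau,\bar T$ and $\varepsilon>0$. For all sufficiently small $\gamma$ and all $n\ge n_0(\gamma,\varepsilon)$, each information structure below has an equilibrium, and every one of its equilibria satisfies*
$$\Big|\frac{\mathcal S}{\beta\Delta/\tau}-\sigma\Big|\le\varepsilon .$$

*(a) If vessels receive no messages, $\sigma=0$.*

*(b) If all departure times are made public, $\sigma=2/3$.*

*(c) If each vessel privately receives a recommended arrival time from the scheme of Appendix E.4, with parameters depending on $\varepsilon$, then $\sigma=\pi/4$.*

The proof is in Appendix E. By Theorem 4.3, the scheme in (c) is asymptotically optimal among all information structures.

The scheme has two layers. The first sends vessels to randomly chosen blocks of time. It favours later blocks when traffic is thin, by just enough to make a late recommendation worth following. The second arranges the vessels in each block according to Lemma 4.5. The wide scatter of the first layer hides a vessel's position within its block. Recommendations are not binding, but every equilibrium follows them closely in mean square.

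### 4.3 Illustrative Example

The following informal calculation explains the square root. Suppose identical vessels depart at intervals $\gamma$ and the queue is long. If traffic passes at the service rate, a delay $x$ costs $x$ in time and saves about $x-\kappa x^2/2$ in fuel. The net loss is $\gamma(x/\Delta)^2$.

Now let all vessels independently draw delays with distribution function $(x/\Delta)^2$ on $[0,\Delta]$. Average traffic still passes at the service rate. However, that average includes the vessel itself, and a vessel never queues behind itself. Removing its own contribution saves $\gamma(x/\Delta)^2$, which cancels the loss. The vessel is indifferent on $[0,\Delta]$, and its mean delay is $2\Delta/3$.

For scale, take the Port Hedland value $\gamma=3.97$ hours from [2], the cubic law, and an assumed voyage of twelve days. Then $\Delta\approx27.6$ hours.

| Information | Equivalent delay | Hours |
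|---|---|---|
| No sharing | $0$ | 0 |
| Complete information | $2\Delta/3$ | 18.4 |
| Optimal design | $\pi\Delta/4$ | 21.7 |

These figures are leading asymptotic terms, not estimates for that port.

## 5 Discussion

The results support the case for transparency made in [2]. In the regime of Theorem 4.6, publishing departure times captures about 85% of the largest saving available from information.

They also show that the saving stays of order $\sqrt{\gamma/\tau}$ however long the queue becomes. A change of priority rule has no such limit. Suppose the port guarantees each vessel the berth time it would obtain if all sailed at economic speed. Each vessel then prefers to arrive at that time, or as late as it can. Waiting times under random traffic diverge in probability as $n\to\infty$, so the saving tends to $1-(\tau/\bar T)^\beta$.

The analysis has several limitations. We assume one server, constant service times and a single speed decision. We do not cover a binding maximum speed, which is the regime of [2]. The quantity $\mathcal S$ averages percentage savings, which differs from total tonnes saved when vessels differ. Some traffic patterns may induce racing above economic speed, and Theorem 4.3 does not limit how much of that excess information can remove. Finally, the optimal scheme uses several large parameters, and we do not claim that it beats transparency at any particular port.

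## 6 Conclusion

In a single-server FCFS queue with power-law fuel costs and traffic satisfying (A), information can save at most the fuel equivalent of a delay of $(\pi/4)\Delta$, to leading order as $\gamma\to0$. For random traffic at full load over a long horizon, private recommendations attain this value and transparency attains $(2/3)\Delta$. Within this model, larger savings require a change in the rules or in the vessels' incentives.

## Appendix A. Proof of Lemma 4.2

Let $\mathcal B$ be the set of busy times, so $|\mathcal B|=n\gamma$. Let $I$ be Lebesgue measure on its complement. Put
$$\mu=I+\gamma\sum_ia_i\delta_{s_i},\qquad\rho=f*\mu,\qquad\mathcal E=\int_{\mathbb R}(\rho-1)^2 .$$
We bound $\mathcal E$ from both sides.

**Upper bound.** Let $I_i^-$ and $I_i^+$ be the integrals of $G(s_i-x)\,I(dx)$ over $x<s_i$ and $x>s_i$, respectively. With $G_{ij}=G(s_i-s_j)$,
$$D_i^-=\gamma\sum_{j\prec i}G_{ij}+I_i^-,\qquad D_i^+=\gamma\sum_{j\succ i}G_{ij}+I_i^+ .$$
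In particular, $\sum_i(D_i^--D_i^+)=\sum_i(I_i^--I_i^+)$.

Since $|(\mathcal B+u)\setminus\mathcal B|=|(\mathcal B-u)\setminus\mathcal B|$, the number
$$J=\int I(dx)\int_0^LG(u)\,\mathbf 1_{\mathcal B}(x\pm u)\,du$$
is the same for both signs. Suppose the port is idle at $x$. The work arriving in $(x-u,x)$ is at most the busy time in that interval. The work arriving in $(x,x+u)$ is at least the busy time in that interval. Integrating against $-G'(u)\,du\,I(dx)$ gives
$$\sum_iI_i^+\le J/\gamma\le\sum_iI_i^- .$$
Consequently,
$$\sum_i(I_i^-+I_i^+)-\frac{2J}\gamma\le\sum_i(I_i^--I_i^+)\le\alpha^2\sum_i(D_i^--D_i^+). \tag{3}$$

Now $\rho-1=f*(\gamma\sum_ia_i\delta_{s_i}-\mathbf 1_{\mathcal B})$. Also $\int_{\mathcal B}G(s_i-x)\,dx=1-I_i^--I_i^+$ and $\iint_{\mathcal B^2}G(x-y)\,dx\,dy=n\gamma-2J$. Expanding the square gives
$$\frac{\mathcal E}\gamma=\sum_i\big(\gamma G(0)a_i^2-2a_i+1\big)+2\gamma\sum_i\sum_{j\prec i}a_ia_jG_{ij}+\sum_i2a_i(I_i^-+I_i^+)-\frac{2J}\gamma .$$
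Using $2a_ia_j\le a_i^2+a_j^2$, $2a_i\le a_i^2+1$ and (3), we obtain
$$\frac{\mathcal E}\gamma\le\sum_i\Big[\gamma G(0)a_i^2-2a_i+1+a_i^2(D_i^-+D_i^+)+\alpha^2(D_i^--D_i^+)\Big]. \tag{4}$$

**Lower bound.** Because $f$ is a probability density on $[0,L]$,
$$\int_{s_i-h+L}^{s_i}\rho\le\mu\big((s_i-h,s_i)\big)\le\alpha A_i^-(h).$$
Hence $hY_i\le\int_{s_i-h}^{s_i}|1-\rho|$. By Cauchy–Schwarz, $Y_i^2\le h^{-1}\int_{s_i-h}^{s_i}(1-\rho)^2$.

Fix $x$ and consider the vessels with $Y_i>0$ and $x\in(s_i-h,s_i)$. If $i$ is the last of them to be served, their total workload is at most $A_i^-(h)+\gamma<h$. So there are at most $h/\gamma$ of them. Summing gives $\sum_iY_i^2\le\mathcal E/\gamma$, and (4) completes the proof. ∎

## Appendix B. Proof of Theorem 4.3

Take $\gamma$ small and set
$$L=\frac{\pi\Delta}2,\qquad\epsilon=\gamma^{1/9},\qquad\alpha=1+\epsilon,\qquad h=\frac L{\epsilon^2},\qquad a_i=\min\{1/c_i,\alpha\}.$$
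Each $a_i$ is $\mathcal F_i$-measurable. Write $\kappa_i=F_i''(T_i)=(\beta+1)v_i^{\beta+2}/\tau_i$.

**Step 1: incentives.** Lemma 4.1, Taylor's theorem and (1) give
$$\mathbb E[D_i^-\mid\mathcal F_i]\le\frac{c_i}2+\frac{\kappa_iL}8+r_i, \tag{5}$$
where $r_i=CL^2v_i^{\beta+3}$ if $T_i>2L$. If $T_i\le2L$, then (5) holds trivially with $r_i=1+G(0)\,\mathbb E[\Lambda_i\mid\mathcal F_i]$. The moment bound gives $\bar{\mathbb E}\mathbf 1\{T_i\le2L\}\le CL^6$. Thus $\bar{\mathbb E}r_i\le C\gamma$, by Cauchy–Schwarz.

If $a_i<\alpha$, then $T_i<\alpha\tau_{\max}$, so $T_i+L\le\bar T$. Since $F_i''$ is decreasing, on this event
$$\mathbb E[D_i^+\mid\mathcal F_i]\ge\frac{c_i}2-\frac{\kappa_iL}8-\gamma G(0). \tag{6}$$
If $a_i=\alpha$, the coefficient of $D_i^+$ in Lemma 4.2 is zero.

If $c_i\le1$, then $T_i\ge\tau_{\min}$ and $\mathbb E[A_i^-(h)\mid\mathcal F_i]\le c_ih+Ch^2$. Both $h$ and $\gamma/h$ are $o(\epsilon^2)$. Jensen's inequality therefore gives
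$$\mathbb E[Y_i^2\mid\mathcal F_i]\ge(1-\alpha c_i-2\epsilon^2)_+^2, \tag{7}$$
which is trivial when $c_i>1$.

Define $\chi(c)=2a-1-a^2c+(1-\alpha c-2\epsilon^2)_+^2$, where $a=\min\{1/c,\alpha\}$. Inserting (5)–(7) into Lemma 4.2 yields
$$\bar{\mathbb E}\chi(c_i)\le\alpha^2\Big(\gamma G(0)+\frac L4\,\bar{\mathbb E}\kappa_i\Big)+C\gamma. \tag{8}$$

**Step 2: from $\chi$ to fuel.** Let $\theta=\beta/(\beta+1)$ and $\omega=(\beta-1)/(2\beta)$. We claim that, once $10\epsilon\le\omega$,
$$\chi(c)\ge\frac{1-c^\theta}\theta+\omega\,(1-\min\{c,1/c\})^2. \tag{9}$$

For $c\ge1$, put $z=1-1/c$. Then $\chi(c)=-z$ and $(1-c^\theta)/\theta\le-\log c\le-z-z^2/2$, which gives (9).

For $c<1$, put $y=1-c$. The power series of $(1-(1-y)^\theta)/\theta-y$ starts at $y^2$ and has nonnegative coefficients summing to $1/\beta$. So $(1-c^\theta)/\theta\le y+y^2/\beta$.

If $c\ge1/\alpha$, then $\chi(c)=1/c-1\ge y+y^2$. If $c<1/\alpha$, then $y\ge\epsilon/2$ and
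$$\chi(c)\ge2\alpha-1-\alpha^2c+(1-\alpha c)^2-4\epsilon^2y=(1-5\epsilon^2)y+\alpha^2y^2\ge y+(1-10\epsilon)y^2 .$$
Since $1-1/\beta=2\omega$, this proves (9).

**Step 3: conclusion.** For $v\ge1$ we have $v^{\beta+2}-1\le(\beta+2)v^{\beta+2}(1-1/v)$. Cauchy–Schwarz and Lemma 4.1 give $\bar{\mathbb E}\kappa_i\le\kappa+C\sqrt{\mathcal V}$. Our choice of $L$ gives $\gamma G(0)+\kappa L/4=\pi\kappa\Delta/4$. Finally, $c_i^\theta=v_i^\beta$ and $\min\{c_i,1/c_i\}\le\min\{v_i,1/v_i\}$. Hence (8) and (9) imply
$$\frac{\mathcal S}\theta+\omega\mathcal V\le\alpha^2\frac\pi4\kappa\Delta+C\sqrt{\gamma\mathcal V}+C\gamma .$$
Bound $C\sqrt{\gamma\mathcal V}$ by $\omega\mathcal V/2+C'\gamma$, multiply by $\theta$, and use $\theta\kappa=\beta/\tau$. ∎

## Appendix C. Proof of Lemma 4.4

Fix the arrivals of the vessels other than $i$. Averaged over ties, $i$'s service start when it arrives at $s$ is the sum of three terms: $R_i(s;\mathbf s)$, the idle time in $(d_i,s)$ of the port without $i$, and a term independent of $s$.

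The idle term is at most $\bar T$. If it is positive for some feasible $s$, all vessels that departed by $d_i-\bar T$ have been served by $d_i+\bar T$. This requires
$$\gamma\,\#\{j:d_i-\bar T-x\le d_j\le d_i-\bar T\}\le x+2\bar T\quad\text{for all }x>0 .$$
The event depends only on departures. As $n\to\infty$, the departures near $d_i$ converge to a Poisson process of rate $1/\gamma$. A centred Poisson process is almost surely unbounded above, so the probability $p_n$ of the event tends to zero.

Since deviating to $\hat T_i$ is unprofitable,
$$\bar{\mathbb E}\big[R_i(s_i;\mathbf s)-R_i(\hat s_i;\mathbf s)+F(T_i)-F(\hat T_i)\big]\le\bar Tp_n .$$
Counting pairs gives
$$\sum_i\big[R_i(\hat s_i;\mathbf s)+R_i(s_i;\hat{\mathbf s})\big]=\gamma n(n-1)=\sum_i\big[R_i(s_i;\mathbf s)+R_i(\hat s_i;\hat{\mathbf s})\big].$$
We may therefore replace the second argument $\mathbf s$ by $\hat{\mathbf s}$ in the inequality. Given $i$'s type and message, both $T_i$ and $\hat T_i$ are independent of the other vessels' test arrivals. Conditioning proves the lemma. ∎

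## Appendix D. Proof of Lemma 4.5

**The function.** Let $g$ be a smooth even probability density supported in $[-\eta,\eta]$, and put $m=g*g$. For odd $j\ge1$ set
$$b_j=2(1-j^{-2})\int m(u)\cos(j\pi u)\,du .$$
These numbers are nonnegative and decay faster than any power of $j$. Define
$$k(u)=m(u)-\sum_{j\text{ odd}}b_j\cos(j\pi u).$$

Let $V$ be the 2-periodic function equal to $\frac{\pi^2}4(1-2|u|)$ on $[-1,1]$. The Fourier expansions
$$V(u)=2\sum_{j\text{ odd}}j^{-2}\cos j\pi u,\qquad \sum_{l\in\mathbb Z}(-1)^l\delta_l=2\sum_{j\text{ odd}}\cos j\pi u$$
give
$$k=m*V+k_1,\qquad k_1(u)=\sum_{l\ne0}(-1)^{l+1}m(u-l).$$
So $k(0)=(m*V)(0)$, which lies in the stated range. The function $\int_0^uk_1$ is odd, vanishes on $[0,1-2\eta]$, and lies in $[0,1]$ for $u\ge0$.

For $u\le1-2\eta$ we thus have $\int_0^uk_1\le0$, and (2) follows because $m*V$ is $(\pi^2/2)$-Lipschitz. For $u>1-2\eta$, the bound $m*V\le\pi^2/4$ gives
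$$\int_0^uk-k(0)u\le\pi^2\eta u+1\le\pi^2u^2/4 .$$

**The points.** For odd $j$, let $M_j=\lfloor\sqrt{2Hb_jM}\rfloor$. Then $\sum_jM_j=O(\sqrt M)$, so $M_0=M-\sum_jM_j$ is positive for large $M$. For the finitely many other $M$, use independent uniform points. Otherwise generate the following groups independently, and label all points in random order.

- Place $M_0$ equally spaced points with a uniform rotation, and displace each independently with density $g$.
- For each odd $j$, draw a uniform phase $\Theta_j$. Then draw $M_j$ independent points with density $(1+\cos j\pi(u-\Theta_j))/H$.

The resulting law is exchangeable, rotation-invariant and has a density.

We compute the intensity of ordered pairs at difference $u$. Let $m^\circ$ be the $H$-periodisation of $m$. The first group contributes
$$M_0\sum_{l=1}^{M_0-1}m^\circ(u-lH/M_0)=M_0^2/H-M_0m^\circ(u)+o(1),$$
because Riemann sums of a smooth periodic function converge faster than any power. Group $j$ contributes $M_j(M_j-1)(1+\frac12\cos j\pi u)/H$. Each ordered pair of points from different groups contributes $1/H$. Adding and dividing by $M$ gives $M/H-k_M(u)$, where
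$$k_M(u)=\frac{M_0}Mm^\circ(u)-\sum_{j\text{ odd}}\frac{M_j(M_j-1)}{2HM}\cos j\pi u+o(1)$$
uniformly in $u$. The $j$th coefficient is at most $b_j$ and tends to $b_j$. So $k_M\to m^\circ-\sum_jb_j\cos j\pi u$ uniformly, and this limit equals $k$ on $|u|\le H-1$. ∎

## Appendix E. Proof of Theorem 4.6

Choose the unit of time so that $\tau=1$. Then $F(T)=T^{-\beta}/\beta$, $F''(1)=\kappa$, and
$$\mathcal S=\beta\,\bar{\mathbb E}[F(1)-F(T_i)].$$
Asymptotic notation refers to $n\to\infty$ followed by $\gamma\to0$, uniformly over equilibria.

All test profiles below have $\hat T_i\ge1/2$. Therefore $\hat C_i(T_i)-\hat C_i(\hat T_i)\ge-F(1/2)-\mathbb E[\Lambda_i\mid\mathcal F_i]$. This lower bound and $F(T_i)$ have bounded second moments under $\bar{\mathbb E}$. Hence discarding vessels on events of average probability $p$ introduces an error $O(\sqrt p)$, both in Lemma 4.4 and in $\mathcal S$.

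### E.1 Existence

We use the following theorem from [15]. A Bayesian game with compact metric action sets and bounded measurable payoffs has an equilibrium in behavioural strategies if three conditions hold.

1. The joint law of the players' information is absolutely continuous with respect to the product of its marginals.
2. For each information profile, the sum of payoffs is upper semicontinuous in actions.
3. The game is uniformly payoff secure. That is, for each pure strategy of a player and each $\delta>0$, there is another pure strategy that loses less than $\delta$ relative to it, at every information profile and every profile of opposing actions, even when those actions are perturbed within some neighbourhood.

Choose $T_0>0$ with $F(2T_0)>F(1)+\bar T+n\gamma$. Every $T\le2T_0$ costs more than any outcome of $T=1$, so we may restrict actions to $[T_0,\bar T]$.

The $r$th service starts at $\max_{l\le r}\{s_{(l)}+(r-l)\gamma\}$, where $s_{(l)}$ are the ordered arrivals. So the sum of costs is continuous.

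For condition 3, replace $T\le2T_0$ by $1$, and any other $T$ by $T-\delta'$ for small $\delta'$. In the latter case, if opponents move by less than $\delta'/2$, no additional vessel gets ahead. The cost then rises by at most $\delta'/2+|F'(T_0)|\delta'$.

In cases (a) and (c), the vessels' information has a joint Lebesgue density, which implies condition 1. In case (b), apply the theorem to each departure profile separately. It suffices to check rational deviations, by approximation from below, so the equilibrium correspondence has a Borel graph. The Jankov–von Neumann selection theorem then gives a selection that is Borel outside a null set.

### E.2 No Sharing

Take $\hat T_i=1$, and let $\psi(T)=T-1+F(T)-F(1)$. Then $\psi(T)\ge\frac12F''(\bar T)(T-1)^2$. When $d_i\in[\bar T,n\gamma-\bar T]$,
$$\hat C_i(T)-\hat C_i(1)=\psi(T)+O(1/n).$$
Lemma 4.4 gives $\bar{\mathbb E}\psi(T_i)\to0$ as $n\to\infty$. Hence $\mathcal S=\beta\,\bar{\mathbb E}[T_i-1-\psi(T_i)]\to0$.

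### E.3 Complete Information

**Step 1: smoothing departures.** Relabel vessels so that $d_1<\dots<d_n$, and put $z_i=i\gamma$. Let $\zeta$ interpolate the values $\zeta(z_i)=d_i-z_i$ linearly, and be constant outside $[z_1,z_n]$. Define
$$\bar\zeta(z)=\frac1\Delta\int_z^{z+\Delta}\zeta,\qquad b(z)=\kappa\int_0^\infty e^{-\kappa u}\,\bar\zeta(z+u)\,du,\qquad a(z)=1+z+b(z).$$
Then $b'=\kappa(b-\bar\zeta)$.

Call $i$ *regular* if $z_i\in[4\bar T,n\gamma-4\bar T]$ and
$$|\zeta(z)-\zeta(z')|\le\gamma^{0.4}|z-z'|^{0.55}\qquad\text{whenever }|z-z_i|\le3\bar T,\ z'\in\mathbb R .$$
Representing uniform spacings by independent exponentials gives $\|\zeta(z_{j+l})-\zeta(z_j)\|_p\le C_p\gamma\sqrt l$. Such an increment exceeds $\frac12\gamma^{0.4}(l\gamma)^{0.55}$ in absolute value with probability at most $C_p(\gamma/l)^{p/20}$. Take $p=220$ and sum over $l$, in both directions, and over the $O(1/\gamma)$ relevant $j$. Interpolation costs at most a factor of two. So the average probability of being irregular is $O(\gamma^{10})$, and we may discard irregular vessels.

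For regular $i$ and $|z-z_i|\le3\bar T$, the definitions give
$$|\bar\zeta-\zeta|\le C\gamma^{0.675},\qquad|b-\zeta|+|b'|\le C\gamma^{0.4},\qquad|\bar\zeta'|+|b''|\le C\gamma^{0.175}. \tag{10}$$
In particular, $a$ is increasing there. We parametrise $i$'s feasible arrivals as $a(z_i+y)$, where $y$ ranges over an interval within $[-\bar T,\bar T]$.

**Step 2: the cost of delay.** Put $x_i=b(z_i)-\zeta(z_i)$, so that $a(z_i)-d_i=1+x_i$. Let
$$\Psi_i(y)=y+F\big(a(z_i+y)-d_i\big)-F(1+x_i).$$
Then $\Psi_i(0)=0$, and (10) gives
$$\Psi_i'(0)=\kappa x_i-b'(z_i)+O(\gamma^{0.8})=O(\gamma^{0.675}).$$
At sailing time $T$ we have $\Psi_i''=F''(T)\big(a'^2-Tb''/(\beta+1)\big)$. This is positive throughout, and equals $\kappa+o(1)$ for $|y|\le4\Delta$. Hence
$$\Psi_i(\Delta w)=\gamma w^2+o(\gamma)\quad(|w|\le4),\qquad\Psi_i(\Delta w)\ge3\gamma|w|\quad(|w|>4), \tag{11}$$
where the second bound follows by convexity.

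**Step 3: test profiles.** Fix $\epsilon\in[-1,1]$. Let the $\xi_j$ be independent with distribution function $P(w)=\min\{1,w_+^2\}$. Vessel $j$ arrives at
$$\hat s_j=a\big(z_j+\Delta(\epsilon+\xi_j)\big)$$
if this gives a sailing time in $[1/2,\bar T]$. Otherwise it uses $\hat T_j=1$.

Let $i$ be regular. By (10), every $j$ with $|z_j-z_i|\le2\bar T$ uses the displayed arrival. Every other $j$ has $|d_j-d_i|>\bar T$, so its order relative to $i$ is fixed. The expected value of $R_i$ at $a(z_i+y)$ is therefore
$$\gamma\sum_{j\ne i}P\Big(\frac{z_i+y-z_j}\Delta-\epsilon\Big).$$
With $j=i$ included, this sum increases by $\gamma$ when $y$ does. Its derivative is a Riemann sum equal to $1+O(\gamma/\Delta)$. So it equals $y+\text{const}+O(\gamma^2/\Delta)$. At $y=\Delta w$ we obtain
$$\hat C_i=\text{const}+\Psi_i(\Delta w)-\gamma P(w-\epsilon)+o(\gamma). \tag{12}$$
By (11), the nonconstant part is at least $\gamma(2\epsilon w-\epsilon^2)-o(\gamma)$. Equality holds up to $o(\gamma)$ on $[\epsilon,1+\epsilon]$, the support of the test action.

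**Step 4: conclusion.** Write the equilibrium arrival of a regular vessel as $a(z_i+\Delta w_i)$. Let $\bar{\mathbb E}'$ be $\bar{\mathbb E}$ restricted to regular vessels. Since $\mathbb E\xi_i=2/3$, Lemma 4.4 gives
$$\epsilon\,\bar{\mathbb E}'w_i\le\epsilon\,(2/3+\epsilon)+o(1).$$
Taking small $\epsilon$ of both signs shows that $\bar{\mathbb E}'w_i\to2/3$. Taking $\epsilon=0$ in (12) and using (11) shows that $\bar{\mathbb E}'\Psi_i(\Delta w_i)=O(\gamma)$.

Next, $\mathbb E\zeta(z_j)=-z_j/(n+1)$, so $\mathbb Ex_i=O(1/n)$. Also $\|x_i\|_2\le C\sqrt\gamma$. Thus $\bar{\mathbb E}'x_i=o(\Delta)$. Finally, for regular $i$,
$$F(1)-F(T_i)=x_i+O(\gamma^{0.8})+\Delta w_i-\Psi_i(\Delta w_i).$$
Averaging gives $\mathcal S=(2/3+o(1))\beta\Delta$.

### E.4 Private Recommendations

Fix small $\eta>0$, and take $k$ from Lemma 4.5. Then fix small $\delta>0$. Next choose an even integer $H$, an integer $D$ and an integer $W$, each sufficiently large in terms of the earlier choices. None of these depends on $\gamma$ or $n$, and constants in $O(\cdot)$ may depend on them. Put
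$$q=(1+\eta)\frac{\pi^2}2,\qquad\ell=\sqrt{q\gamma/\kappa},\qquad\nu=\frac{H\ell}\gamma,\qquad\lambda=qH^2,\qquad\phi_l=\Big(1-\frac{|l|}W\Big)_+ .$$
Note that $\nu\to\infty$ as $\gamma\to0$.

**The scheme.** Let $t_i=(d_i+1)/\ell$.

1. Partition the line into blocks of length $H$, with a secret uniform shift. Let $n_a$ be the number of the $t_i$ in block $a$.
2. Set $Z_a=\frac\lambda\nu\sum_l\phi_l(n_{a+l}-\nu)$. Reset it to zero if $|Z_a|>1/D$.
3. Independently assign each vessel of block $a$ to block $a+J$, where $\Pr(J=j)=(1-jZ_a)/(2D+1)$ for $|j|\le D$.
4. Independently in each block, viewed as a circle, give the assigned vessels positions $p_i$ according to Lemma 4.5.
5. Tell vessel $i$ only the time $\hat s_i=\ell\,(p_i+k(0)/q)$.

The test profile follows the recommendations. With $z_i=p_i-t_i$, this means
$$\hat T_i=1+\ell\,(z_i+k(0)/q).$$
It is feasible for small $\gamma$, because $|z_i|\le(D+1)H$.

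Discard vessels departing within $3\bar T$ of the ends of $[0,n\gamma]$, and fix a remaining vessel $i$. For fixed $\gamma$, only finitely many blocks affect $\hat C_i$. As $n\to\infty$, the numbers $n_a'$ of other vessels in these blocks converge, with all joint moments, to independent Poisson variables of mean $\nu$. We compute in that limit.

**Step 1: beliefs about blocks.** Condition on $d_i$ and the shift, and number $i$'s original block $0$. Let $\langle\cdot\rangle$ denote the average over $r\in\{-D,\dots,D\}$. Given the counts, the expected number of other vessels assigned to block $b$ is
$$m_b=\nu+\langle n_{b-r}'-\nu\rangle-\nu\langle rZ_{b-r}\rangle-\langle r(n_{b-r}'-\nu)Z_{b-r}\rangle .$$
Before resetting, $\|Z_a\|_p=O(\nu^{-1/2})$ for every $p$. Resetting thus has probability smaller than any power of $1/\nu$, and it changes the quantities below by $o(1)$, uniformly in $b$.

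Ignoring the reset, and writing $\Phi_a=\sum_l\phi_l\phi_{l+a}$, we have
$$\mathbb EZ_a=\lambda\phi_a/\nu,\qquad\operatorname{Cov}(n_a',Z_{a'})=\lambda\phi_{a-a'},\qquad\nu\operatorname{Cov}(Z_a,Z_0)=\lambda^2\Phi_a .$$
The last term of $m_b$ has mean zero because $\langle r\rangle=0$. It is bounded in $L^2$, so its covariance with $Z_0$ is $o(1)$. Therefore
$$\mathbb Em_b=\nu-\lambda\langle r\phi_{b-r}\rangle+o(1),\qquad\operatorname{Cov}(m_b,Z_0)=\lambda\langle\phi_{b-r}\rangle-\lambda^2\langle r\Phi_{b-r}\rangle+o(1).$$

The sequence $\phi$ is $(1/W)$-Lipschitz, with $\phi_0=1$. The sequence $\Phi$ is even, and its second differences are bounded in absolute value by $\sum_l(\phi_{l+1}-\phi_l)^2=2/W$. Hence $|\Phi_{a+1}-\Phi_a|\le2(|a|+1)/W$.

Conditioning on vessel $i$'s draw $J=j$ weights the counts by $(1-jZ_0)/(1-j\,\mathbb EZ_0)$. Using $\langle r\rangle=0$ again, we obtain
$$\big|\mathbb E[m_b\mid J=j]-\nu+\lambda j\big|\le C_{H,D}\frac{1+|b|}W+o(1). \tag{13}$$

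**Step 2: beliefs about arrivals.** Let $x$ and $y$ be the positions of $t_i$ and $p_i$ within their blocks, so $z_i=JH+y-x$. Given $d_i$, the triple $(x,y,J)$ has density $1+o(1)$ relative to the uniform law.

Call $i$ *interior* if $|z_i|\le DH$. This fails only if $|J|=D$, which has probability at most $2/D$. Under the uniform law, given an interior value of $z_i$, each of $x$ and $y$ is uniform on $[0,H)$. So, given its information, an interior vessel has
$$\mathbb E[JH]=z_i+o(1),\qquad\Pr(p_i+u\text{ is in the block of }p_i)=(1-|u|/H)_++o(1).$$

Let $\iota(u)$ be the intensity of other vessels' positions at $p_i+u$, given $i$'s information. Condition further on $(x,y,J)$, and let $b$ be the block containing $p_i+u$. Then $|b|\le D+1+|u|/H$. By Lemma 4.5, the conditional intensity is
$$\frac{\mathbb E[m_b\mid J]}H+\mathbf 1\{b=J\}\Big(\frac1H-\mathbb E[k_M(u)\mid J]\Big).$$
Here $M$ is the number of vessels assigned to block $J$, which tends to infinity in probability.

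For an interior vessel, the average of the second term differs from $-k(u)$ by at most $C_\eta(1+|u|)/H+o(1)$. For any vessel, that difference is at most $C_\eta$, and $|JH-z_i|\le H$. Together with (13), this gives, for large $H$ and $W$,
$$\big|\iota(u)-\ell/\gamma+qz_i+k(u)\big|\le e_i+\delta|u|, \tag{14}$$
where $e_i=\delta$ for interior vessels and $e_i=C_\eta H$ otherwise. We choose $D$ large enough that $\mathbb Ee_i^2\le2\delta^2$.

**Step 3: incentives.** For feasible $u$, define
$$\Gamma_i(u)=F(\hat T_i+\ell u)-F(\hat T_i)-\ell uF'(\hat T_i).$$
Since $F''\ge F''(\bar T)$, we have $\Gamma_i(u)\ge c_0\gamma u^2$ for some $c_0=c_0(\beta,\bar T)>0$. For bounded $u$, we have $\Gamma_i(u)=(1+o(1))\gamma qu^2/2$. It follows that
$$\gamma\Big(\int_0^uk-k(0)u\Big)\le(1-\eta/2)\,\Gamma_i(u). \tag{15}$$
Indeed, (2) gives this for bounded $u$. For large $|u|$, the left side is at most $C_\eta\gamma|u|$.

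Taylor expansion gives $\ell F'(\hat T_i)=-\ell+\gamma(qz_i+k(0))+o(\gamma)$. By (14) and (15),
$$\begin{aligned}\hat C_i(\hat T_i+\ell u)-\hat C_i(\hat T_i)&=\gamma\int_0^u\iota+\ell uF'(\hat T_i)+\Gamma_i(u)\\&\ge\frac\eta2\Gamma_i(u)-\gamma\big(2e_i|u|+\delta u^2\big)\\&\ge\frac\eta4\Gamma_i(u)-C_\eta\gamma e_i^2,\end{aligned}$$
provided $\delta\le\eta c_0/8$.

**Step 4: conclusion.** Write any equilibrium as $T_i=\hat T_i+\ell u_i$. Lemma 4.4 gives $\bar{\mathbb E}\Gamma_i(u_i)\le C_\eta\delta^2\gamma$, and hence $\bar{\mathbb E}|u_i|\le C_\eta\delta$. Moreover, $\bar{\mathbb E}z_i=o(1)$ and
$$F(1)-F(T_i)=\ell\,(z_i+k(0)/q)+O(\ell^2)+(1+o(1))\,\ell u_i-\Gamma_i(u_i).$$
Finally, $\ell=\frac\pi2\sqrt{1+\eta}\,\Delta$, and (2) gives $|k(0)/q-\frac12|\le3\eta$. Therefore
$$\Big|\frac{\mathcal S}{\beta\Delta}-\frac\pi4\Big|\le C\eta+C_\eta\delta+o(1).$$
Choosing $\eta$ and then $\delta$ small proves (c). ∎
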